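# The Computational Depth of Liquid Time-constant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A liquid time-constant network (LTC) is a stiff differential equation. The number of solver steps it consumes, its *computational depth*, has been regarded both as its main cost and as a source of its expressivity. We show that this depth is governed by the network's trajectory length rather than by its stiffness. Consider an LTC with one reversal potential per neuron, an input made of $K$ constant pieces, and positive analytic gates whose logarithms are $\gamma$-Lipschitz near the state space. For sigmoid gates, $\gamma$ depends only on the recurrent weights. We give a Jacobian-free solver that computes the trajectory on $[0,T]$ to error $\epsilon$ in $O(K+\gamma(\ell+T/\tau)+\log(1/\epsilon))$ rounds of parallel gate evaluations, where $\ell$ is the trajectory length and $\tau$ is the smallest leak time-constant. No contraction is assumed. Stiffness enters only the size of a round, and only logarithmically. With $N$ neurons, $\ell\le N(1+2T/\tau)$ for all weights and inputs. For black-box solvers with rounds of polynomial size, the depth bound is optimal in the worst case at constant accuracy, up to a logarithmic factor, even in exact arithmetic. With several reversal potentials per neuron, the total synaptic charge takes the place of $\ell+T/\tau$.

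## 1 Introduction

A continuous-time recurrent network is specified by an ordinary differential equation (ODE) and evaluated by a numerical solver (Chen et al. 2018). In the LTC of Hasani et al. (2021), neuron $i$ obeys

$$\frac{dx_i}{dt}=-\Big[\frac1{\tau_i}+f_i(x,I(t))\Big]x_i+f_i(x,I(t))\,A_i .\tag{1}$$

The gate $f_i$ sets both the drive of the neuron and its time-constant. Hasani et al. observe that Eq. 1 is stiff, and they measure a much larger computational depth for LTCs than for neural ODEs. They place this depth in the exponent of their estimates of *trajectory length*, the expressivity measure of Raghu et al. (2017), and leave the time cost of LTCs to future work. Two questions follow. How many sequential steps does an LTC need, whatever the solver? How is that number related to its trajectory length?

We study Eq. 1, the *standard LTC*, together with the form in which synapses have different reversal potentials:

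$$\frac{dx_i}{dt}=\sum_{j=0}^{M}f_{ij}(x,I(t))\,(A_{ij}-x_i),\qquad f_{i0}=1/\tau_i,\quad A_{i0}=0,\quad 1\le i\le N.\tag{2}$$

Eq. 1 is the case $M=1$. We scale the state so that $|A_{ij}|\le1$, put $\tau=\min_i\tau_i$, and write $\|\cdot\|$ for the maximum norm. The state starts in the box $\mathcal B=\prod_i[\min_jA_{ij},\max_jA_{ij}]$, which nonnegative gates leave invariant. The input is constant on each of $K$ intervals covering $[0,T]$, and its values are arbitrary.

The gates have **gain** $\gamma\ge1$ if they are positive and, for every input value, each $\log f_{ij}$ extends to a holomorphic $\gamma$-Lipschitz function on the complex points at distance less than $1/\gamma$ from $\mathcal B$. The main example is the sigmoid gate

$$f(x,I)=\sum_k w_k\,\sigma\big(\langle U_k,x\rangle+\langle V_k,I\rangle+\mu_k\big),\qquad w_k>0,\quad \sigma(s)=\frac1{1+e^{-s}}.\tag{3}$$

Its gain is $\max(1,2\max_k\|U_k\|_1)$. The conductances $w_k$, which create the stiffness, play no part in it. Neither do the biases or the inputs.

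Along a trajectory we use the total conductance $g_i=\sum_jf_{ij}$, which is the inverse of the liquid time-constant, and the gross current $J_i=\sum_jf_{ij}|A_{ij}-x_i|$. The stiffness, trajectory length and charge are

$$G=\max_{i,t}g_i,\qquad \ell=\int_0^T\|\dot x\|\,dt,\qquad Q=\int_0^T\max_iJ_i\,dt .$$

**Depth without stiffness.** In Section 2, we solve any network of gain $\gamma$ in $O(K+\gamma Q+\log(1/\epsilon))$ rounds of gate evaluations. The dynamics may be unstable or chaotic.

**Accurate gradients.** In Section 3, we show that about twice as many rounds make backpropagation through the solver accurate, for parameters covered by the gain bound.

**Bounded trajectory length.** In Section 4, we show that a standard LTC satisfies $\ell\le Q\le\ell+2T/\tau$ and $Q\le N(1+2T/\tau)$. With sigmoid gates it can therefore be simulated in time polynomial in $\gamma$, $T/\tau$, the precision and its description length, even if its conductances are exponentially large.

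**Optimality.** In Section 5, we construct standard sigmoid LTCs of length $O(L)$ and gain $O(\log L)$ on which every black-box solver with rounds of polynomial size needs $L$ rounds.

**Why trajectory length?** There are two reasons.

I) A small error in the state causes a small *relative* error in each gate. That error acts on a neuron in proportion to the current through the gate. A huge conductance that has already pulled its neuron to the reversal potential carries little current and does little harm.

II) In Eq. 1, only the leak opposes the synaptic current. Any current in excess of the leak must appear as motion.

## 2 LTCs forward-pass by a windowed solver

A *solver* knows the constants $\tau_i$, $A_{ij}$, $\gamma$, the initial state and the input. It learns about the gates only by evaluating them. One evaluation returns all gates at one real point. A *round* is a batch of evaluations whose points depend only on earlier rounds, and the *depth* is the number of rounds. Thus $L$ steps of the fused solver of Hasani et al.,

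$$x_i\;\leftarrow\;x_i+\frac{h\sum_jf_{ij}(A_{ij}-x_i)}{1+hg_i},$$

have depth $L$.

We use this increment, with absolute values inserted, to cut time into windows. Put $\kappa=2^{-11}$. Each window has an *anchor* $a\in\mathcal B$, an estimate of the state at its left end. A bar denotes evaluation at the anchor. The length $h$ of the window is chosen so that the window lies within one input interval and

$$\max_i\frac{h\bar J_i}{1+h\bar g_i}\le\frac\kappa\gamma .\tag{4}$$

Unless the window reaches the end of the input interval, we also require the left side of Eq. 4 to be at least $3\kappa/(4\gamma)$. Such an $h$ exists by continuity.

Given signals $F_{ij}(t)$ in place of the gates, the neurons decouple into scalar linear equations:

$$\dot y_i=\sum_jF_{ij}(t)\,(A_{ij}-y_i).\tag{5}$$

We represent these signals by polynomials on *panels*. Let $h_0$ be the largest of $h,h/2,h/4,\dots$ with $8h_0\max_i\bar g_i\le1$. Measured from the left end of the window, the panels are $[0,h_0],[h_0,2h_0],\dots,[h/2,h]$. On each panel, $\Pi_p$ denotes a fixed linear rule that fits a polynomial of degree less than $2p$ to at most $4p$ samples (Lemma 2).

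**Algorithm 1: LTC update by the windowed solver.** Set $t_0=0$ and $x^0(0)=x(0)$. In round $r=1,2,\dots$:

1. If the windows do not yet cover $[0,T]$, open window $r$. Evaluate the gates at the anchor $x^{r-1}(t_{r-1})$, choose $h$, and put $t_r=t_{r-1}+h$. On this window set $F^r_{ij}=\bar f_{ij}$.
2. On each panel of each older window $k<r$, set $F^r_{ij}=\Pi_{r-k+3}\big[f_{ij}(x^{r-1}(\cdot),I)\big]$.
3. Let $x^r$ solve Eq. 5 with signals $F^r$ and initial state $x(0)$ on all open windows.

If window $S$ is the last, return $x^{S+m}$ with $m=\lceil\log_2(1/\epsilon)\rceil$.

**Theorem 1.** *Let Eq. 2 have gates of gain $\gamma$ and an input with $K$ constant pieces, and let $0<\epsilon<1$. Algorithm 1 returns a curve in $\mathcal B$ that is within $\epsilon$ of $x(t)$ for all $t\in[0,T]$. Its depth satisfies*

$$L\le K+2^{12}\gamma Q+\lceil\log_2(1/\epsilon)\rceil ,$$

*and each round has $O(L^2\log(2+GT))$ evaluations.*

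The proof is in Section S1. Eq. 4 keeps the exact solution holomorphic in a sector of complex time, however stiff the network is, so the polynomial fits converge geometrically. It also limits the error that one window can add. Each round therefore opens a new window and halves the error bound on all older ones. Each window that ends inside an input interval uses at least $\kappa/(2\gamma)$ of the charge.

Equal fused steps can be exponentially worse, even for one neuron.

**Proposition 1.** *Let $N=\tau=A=1$, $x(0)=0$, $T=1/2$ and $f(x)=W\sigma(-10x\log W)$ with $W\ge40$. To reach error $1/3$, the fused solver with equal steps needs more than $W/80$ steps. Algorithm 1 needs $O(\log W)$ rounds.*

The proof is in Section S4.

## 3 Training LTCs through the solver

Let the gates also depend on a parameter vector $\theta$. We differentiate Algorithm 1 with its windows, panels, anchors and values $\bar f_{ij}$ held fixed.

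**Theorem 2.** *In the setting of Theorem 1, suppose that the gates have gain $\gamma$ jointly in $(x,\theta)$, with $\mathcal B\times\{\theta_0\}$ in place of $\mathcal B$. Run Algorithm 1 with $m=S+\lceil\log_2(1/\epsilon)\rceil+3$, which takes at most $2L+3$ rounds. Then the Jacobian of its output at time $T$ with respect to $(x(0),\theta)$ is within $\epsilon$ of the exact Jacobian, in the operator norm induced by $\|\cdot\|$.*

The proof is in Section S2. The analysis of Theorem 1 survives small complex perturbations, and Cauchy's estimate turns accurate values into accurate derivatives. For the gates of Eq. 3, taking $\theta$ to consist of the biases and the numbers $\log w_k$ gives the joint gain $2\max_k\|U_k\|_1+4$.

## 4 Bounds on the charge and trajectory length of LTCs

Theorem 1 reduces the depth of an LTC to its charge. We now compare the charge with the trajectory length.

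**Theorem 3.**

*(a) A standard LTC with nonnegative gates satisfies*

$$\ell\le Q\le\ell+2T/\tau\qquad\text{and}\qquad Q\le N(1+2T/\tau).$$

*(b) If its gates also have gain $\gamma$ and are at most $W$, then $Q\le e^{\gamma}\big(K+K\log(1+WT)+2T/\tau\big)$, whatever the number of neurons.*

*(c) Every network of the form of Eq. 2 with gain $\gamma$ satisfies $\|\partial x(T)/\partial x(0)\|\le e^{\gamma Q}$.*

The proof is in Section S3. Part (a) rests on the identity $J_i=\dot x_i+2x_i/\tau_i$, valid when $A_i\ge0$. Combining part (a) with Theorem 1 gives our main bound.

**Corollary 1.** *A standard LTC of gain $\gamma$, with an input of $K$ constant pieces, is solved to error $\epsilon$ at depth*

$$L\le K+2^{12}\gamma\,\min\{\ell+2T/\tau,\;N(1+2T/\tau)\}+\lceil\log_2(1/\epsilon)\rceil .$$

The arithmetic between rounds is also inexpensive.

**Corollary 2.** *Let a standard LTC with the gates of Eq. 3, its initial state and its piecewise-constant input be given by rational numbers in binary. Then $x(T)$ can be computed to error $2^{-b}$ in time polynomial in the length of these data, $b$, $\gamma$ and $T/\tau$.*

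## 5 On the depth that every solver needs

An analytic function is determined by its values near one point, so exact evaluations could conceivably reveal the whole future of a trajectory at once. We show that they do not.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $L\ge P\ge1$ and $q\ge1$ be integers, and put $\lambda=\log(2qL)$. There is a random standard LTC with no input, $\tau_i=A_i=1$, and gates of the form of Eq. 3 with at most $(2qL)^C$ terms, in which only the conductances are random, such that*

$$N\le CP\lambda,\qquad T\le L/P,\qquad \gamma\le C\lambda,\qquad G\le CP,\qquad \ell\le Q\le12L .$$

*Every randomized solver that uses fewer than $L$ rounds of at most $q$ exact evaluations estimates $x(T)$ within $1/3$ with probability less than $1/10$.*

The proof is in Section S5. A wave of activity passes through $L$ secret patterns, each of which opens the gates of the next. Small Gaussian perturbations of the conductances leave the wave intact but mask the tails of the sigmoids. A solver can then uncover only one new pattern per round.

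### Discussion of the theoretical bounds

**I)** Take $P=L$ and $q=L^3$. Then $\gamma(\ell+T/\tau)=O(L\log L)$. For large $L$, Algorithm 1 stays within $q$ evaluations per round and uses $O(L\log L)$ rounds, while every such solver needs $L$. Theorem 1 and Corollary 1 are thus optimal in the worst case up to one logarithm.

**II)** With $q=L^3$ and any $P$, the networks satisfy $N(1+T/\tau)=O(L\log L)$. At logarithmic gain, the bound in terms of $N(1+T/\tau)$ is therefore tight up to logarithmic factors.

**III)** That bound needs the single reversal potential. Take $P=1$ and $q=L\ge2$, and run the network $L$ times faster. The result has the form of Eq. 2 with $\tau=1$, $T\le1$, and an extra constant gate $L-1$ of reversal potential $0$. It has $N,\gamma=O(\log L)$ and needs $L$ rounds, whereas Corollary 1 would give $O(\log^2L)$.

**IV)** A formula that accesses the gates only through at most $q$ evaluations, nested fewer than $L$ deep, is a solver in our sense. Hence no such closed form of bounded nesting and polynomial size approximates all recurrent LTCs.

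**V)** Hasani et al. state an estimate of trajectory length with the computational depth in the exponent. It concerns Hard-tanh gates, which change sign and lie outside our setting. For the nonnegative gates of their stability theorems, Theorem 3(a) rules out unbounded growth of the arc length with the weights or the number of solver steps, at fixed $N$ and $T/\tau$. The stretching of a curve of initial states is a different quantity, which Theorem 3(c) bounds.

## 6 Related Works

**Solvers for conductance-based models.** Freezing the gates and solving the remaining linear equations goes back to Rush and Larsen (1978). It underlies the fused solver and the methods of Chen, Raman, and Stern (2020); see Hochbruck and Ostermann (2010) for exponential integrators. Hasani et al. (2022) derive an approximate closed form for an input-driven LTC neuron and build an architecture from it. Shahhosseini and Sepulchre (2026) give a superlinearly convergent signal-space solver for conductance-based networks. We know of no earlier depth bound for recurrent LTCs that is uniform in the conductances.

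**Parallel-in-time methods.** Algorithm 1 is a waveform relaxation (Lelarasmee, Ruehli, and Sangiovanni-Vincentelli 1982). Its ingredients are known: Picard iteration with polynomial fits (Lee, Song, and Vempala 2018), moving or staggered windows (Shih et al. 2023; Zhou and Sugiyama 2025), and geometric meshes for initial layers (Schötzau and Schwab 2000). The usual Picard analysis takes windows inversely proportional to the Lipschitz constant of the vector field, which grows with the stiffness. The new elements here are the rule in Eq. 4 and its analysis. For parallel Newton methods (Lim et al. 2024), Gonzalez et al. (2025) obtain fast convergence under a negative Lyapunov exponent and show ill-conditioning otherwise. Theorem 1 needs no such assumption, and Theorem 4 covers all black-box methods.

**Length as a measure of complexity.** The closest result in spirit is due to Pouly and Graça (2016); see also Bournez, Graça, and Pouly (2017). In fixed dimension, they solve a polynomial ODE in time polynomial in an upper bound on its length. This bound is at least the size of the coefficients times the horizon, so it grows linearly with the stiffness. They point out that dependence on the actual length would be preferable. Corollary 1 gives such a dependence for standard LTCs, up to the leak term, in any dimension.

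**Lower bounds.** Hidden chains are a standard source of parallel lower bounds (Nemirovski 1994). Our information argument adapts the hybrid method of Bennett et al. (1997) and the divergence calculation of Arias-Castro, Candès, and Davenport (2013). The wave is a synfire chain in the sense of Abeles (1991).

## 7 Conclusions, Scope and Limitations

For standard LTCs of gain $\gamma$, the depth is at most linear in $\gamma$ times the trajectory length, apart from terms for the leak, the input and the accuracy. In the worst case, black-box solvers with rounds of polynomial size cannot improve on this by more than a logarithm.

**Gates.** The solver requires positive analytic gates. It does not cover ReLU or Hard-tanh gates, although Theorem 3(a) holds for ReLU. Large recurrent weights still cost depth through $\gamma$.

**Time and memory.** The total number of evaluations is $O(L^3\log(2+GT))$, which we do not claim is optimal. The constants are large, and we report no experiments.

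**The lower bound.** Theorem 4 concerns solvers that evaluate the gates. It does not apply to algorithms that read the weights, and particular networks may be much easier than their length suggests.

# Supplementary Materials

## S1 Proof of Theorem 1

For complex $z,z'$ within $1/\gamma$ of $\mathcal B$, the gain assumption gives

$$|f_{ij}(z')/f_{ij}(z)-1|\le e^{\gamma\|z'-z\|}-1.\tag{S1}$$

We first verify the gain stated for Eq. 3. Let $\beta=\max_k\|U_k\|_1$. The derivative $(\log\sigma)'(s)=1/(1+e^s)$ has modulus at most $1$ when $|\operatorname{Im}s|\le\pi/2$. So if $2\beta\|\operatorname{Im}z\|\le1$, every term $w_k\sigma_k$ has argument at most $1/2$ in modulus. Hence

$$\operatorname{Re}f\ge\cos(1/2)\sum_kw_k|\sigma_k|,\qquad \|\nabla f\|_1\le\beta\sum_kw_k|\sigma_k| .$$

Thus $\log f$ is holomorphic there and $\|\nabla\log f\|_1\le2\beta$. Including the biases and the $\log w_k$ as variables replaces $\beta$ by $\beta+2$.

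### One window

Fix a window and its input value, and shift time so that the window is $[0,h]$. Eq. 4 says that

$$\gamma\bar J_i\le\kappa(\bar g_i+1/h)\quad\text{for all }i.\tag{S2}$$

In Lemmas 1 and 3, $x$ is any solution of Eq. 2, possibly complex, with $\gamma\|x(0)-a\|\le\kappa/8$.

**Lemma 1.** *The solution $x$ extends holomorphically to*

$$\Omega=\{0<|t|<2h,\ |\arg t|<\pi/4\}\cup\{|t|<2h_0\}.$$

*On $\Omega$ it satisfies $\gamma\|x-a\|\le5\kappa$ and $|f_{ij}(x)-\bar f_{ij}|\le6\kappa\bar f_{ij}$.*

*Proof.* Put $u=x-a$. Then

$$\dot u_i=-g_i(x)u_i+b_i,\qquad b_i=\sum_jf_{ij}(x)(A_{ij}-a_i).$$

Follow a ray $t=se^{\mathrm i\phi}$ in $\Omega$ for as long as $\gamma\|u\|\le6\kappa$. By Eq. S1, each gate is within relative error $0.01$ of its anchor value. Therefore $|g_i-\bar g_i|\le0.01\bar g_i$, and by Eq. S2, $\gamma|b_i|\le1.01\kappa(\bar g_i+1/h)$.

If $|\phi|<\pi/4$, then $\operatorname{Re}(e^{\mathrm i\phi}g_i)\ge\bar g_i/2$. For $s<2h$, variation of constants gives

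$$\gamma|u_i|\le\kappa/8+1.01\kappa(\bar g_i+1/h)\min(2/\bar g_i,\,2h)\le\kappa/8+4.04\kappa .$$

For any $\phi$ and $s<2h_0$, the homogeneous equation amplifies by at most $e^{1.01/4}<1.3$. Since $2h_0(\bar g_i+1/h)\le2.25$,

$$\gamma|u_i|\le1.3\,(\kappa/8+1.01\cdot2.25\,\kappa).$$

Both bounds are below $5\kappa$. So the level $6\kappa$ is never reached, and the solution exists along every segment $[0,t]$ with $t\in\Omega$. Its endpoint is the time-one value of the equation with the vector field multiplied by $t$, which depends holomorphically on the parameter $t$. Finally, $e^{5\kappa}-1\le6\kappa$. ∎

The fitting rule is the classical discrete de la Vallée Poussin mean.

**Lemma 2.** *On any interval there is a real linear operator $\Pi_p$ that uses at most $4p$ samples and returns a polynomial of degree less than $2p$, bounded by three times the largest modulus of a sample. Consider the closed disc centred at the midpoint whose radius is the length of the interval. If $\varphi$ is holomorphic near this disc and within $B$ of a constant on it, then $|\Pi_p\varphi-\varphi|\le4B\,2^{-p}$ on the interval.*

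*Proof.* Rescale to $[-1,1]$. Let $\mathcal F_n(\phi)=\sum_{|k|<n}(1-|k|/n)e^{\mathrm ik\phi}\ge0$ be the Fejér kernel. With $\phi_l=2\pi l/(4p)$, define

$$\Pi_p\varphi(\cos\phi)=\frac1{4p}\sum_{l=0}^{4p-1}\varphi(\cos\phi_l)\,(2\mathcal F_{2p}-\mathcal F_p)(\phi-\phi_l).$$

The right side is an even trigonometric polynomial of degree less than $2p$, hence a polynomial in $\cos\phi$.

Averaging over the nodes is exact for trigonometric degree less than $4p$. Each Fejér kernel therefore averages to $1$, which gives the factor $3$. The Fourier coefficients of $2\mathcal F_{2p}-\mathcal F_p$ equal $1$ for $|k|\le p$, so $\Pi_p$ reproduces polynomials of degree at most $p$. By Cauchy's estimate, the Taylor polynomial of degree $p$ is within $B2^{-p}$ of $\varphi$ on $[-1,1]$. The error of $\Pi_p$ is at most $1+3$ times this. ∎

The disc of the first panel lies in $\{|t|\le1.5h_0\}$. The disc of any other panel satisfies $|t|\le1.25h$ and $|\arg t|\le\arcsin(2/3)<\pi/4$. All these discs lie in $\Omega$, so on every panel

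$$\big|\Pi_p[f_{ij}(x)]-f_{ij}(x)\big|\le24\kappa\,2^{-p}\bar f_{ij}.\tag{S3}$$

**Lemma 3.** *Let $y$ solve Eq. 5 on $[0,t]\subseteq[0,h]$, with possibly complex signals satisfying $|F_{ij}-f_{ij}(x)|\le\zeta\bar f_{ij}$, where $\zeta\le1/4$. Then $\operatorname{Re}F_{ij}\ge\bar f_{ij}/2$ and*

$$\gamma\|y(t)-x(t)\|\le\gamma\|y(0)-x(0)\|+13\kappa\zeta .$$

*Proof.* The first claim follows from Lemma 1 and $6\kappa+1/4\le1/2$. The difference $d=y-x$ satisfies

$$\dot d_i=-\Big(\sum_jF_{ij}\Big)d_i+\sum_j\big(F_{ij}-f_{ij}(x)\big)(A_{ij}-x_i).$$

By Lemma 1 and Eq. S2, the last sum has modulus at most

$$\zeta\big(\bar J_i+\bar g_i|x_i-a_i|\big)\le\frac{\zeta\kappa}{\gamma}\,(6\bar g_i+1/h).$$

Variation of constants multiplies this by at most $\min(2/\bar g_i,h)$ and does not enlarge $d_i(0)$. ∎

### Proof of the theorem

**Accuracy.** Let $x$ be the true trajectory, and let $e_k^r$ be the maximum of $\gamma\|x^r-x\|$ on window $k$. We prove by induction on $r$ that $x^r$ stays in $\mathcal B$ and that, on all open windows,

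$$e_k^r\le208\kappa^2\,2^{k-r}\le(\kappa/8)\,2^{k-r}.\tag{S4}$$

Only the weaker of the two bounds is used as the induction hypothesis.

The first anchor is exact. The anchor of window $k\ge2$ lies in $\mathcal B$ and has scaled error at most $e_{k-1}^{k-1}\le\kappa/8$. So the lemmas apply to every window that is open in round $r$.

On a new window $k=r$, Lemma 1 gives $|F^r_{ij}-f_{ij}(x)|\le6\kappa\bar f_{ij}$. On an older window, Eq. S1 and Lemma 1 give $|f_{ij}(x^{r-1})-f_{ij}(x)|\le2e_k^{r-1}\bar f_{ij}$. Lemma 2 and Eq. S3 with $p=r-k+3$ then give

$$|F_{ij}^r-f_{ij}(x)|\le\big(6e_k^{r-1}+3\kappa2^{k-r}\big)\bar f_{ij}\le6\kappa\,2^{k-r}\bar f_{ij}.$$

In both cases Lemma 3 applies with $\zeta=8\kappa2^{k-r}$. The spare $2\kappa 2^{k-r}$ will absorb rounding errors in Section S3. The signals are positive, so $x^r$ stays in $\mathcal B$. Summing Lemma 3 over windows $1,\dots,k$ gives

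$$e_k^r\le13\kappa\cdot8\kappa\sum_{l\le k}2^{l-r}\le208\kappa^22^{k-r}.$$

This proves Eq. S4. In round $S+m$ the error is at most $2^{-m}\le\epsilon$.

**Number of windows.** At most $K$ windows reach the end of an input interval. In any other window, some neuron satisfies $\gamma\bar J_i\ge\frac34\kappa(\bar g_i+1/h)$. We claim that $\gamma\int_0^hJ_i\,dt\ge\kappa/2$ along the true trajectory.

If $\gamma|x_i(t)-x_i(0)|\ge\kappa/2$ at some time in the window, the claim follows from $|\dot x_i|\le J_i$. Otherwise $\gamma|x_i-a_i|\le5\kappa/8$ throughout, and

$$\gamma J_i\ge(1-6\kappa)\big(\gamma\bar J_i-\bar g_i\,\gamma|x_i-a_i|\big)\ge(1-6\kappa)\frac{3\kappa}{4h}\ge\frac{\kappa}{2h}.$$

Hence $S\le K+2\gamma Q/\kappa=K+2^{12}\gamma Q$.

**Size of a round.** Lemma 1 gives $\bar g_i\le2G$, so each window has $O(\log(2+GT))$ panels. There are at most $L$ windows, and each panel needs at most $4(L+2)$ samples. ∎

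## S2 Proof of Theorem 2

Adjoin $\theta$ to the state as coordinates with no gates and no leak. These coordinates are constant in Eqs. 2 and 5, so Lemmas 1 and 3 hold for them trivially. It thus suffices to differentiate with respect to the initial state.

Put $\rho=\kappa2^{-S}/(50\gamma)$. Let $y$ be the exact solution from a complex initial state $z$ with $\|z-x(0)\|<\rho$, and let $D(t)=\gamma\max_{s\le t}\|y(s)-x(s)\|$.

As long as $D(t)\le\kappa$, the curve $y$ solves Eq. 5 with $F_{ij}=f_{ij}(y)$, and Lemma 3 applies with $\zeta=2D(t)$. In window $k$ this gives $D(t)\le D(t_{k-1})+26\kappa D(t)$, so $D(t)\le2D(t_{k-1})$. By continuity, $y$ exists on $[0,T]$ and $D(T)\le\kappa/50$.

By Eq. S4, the scaled distance from each anchor to $y$ at the left end of its window is at most $208\kappa^2+\kappa/50\le\kappa/8$. Lemmas 1 and 3 therefore hold with $y$ in place of $x$, for the same anchors and windows. The error estimates leading to Eq. S4 do not use that the solution is real, so they apply to the algorithm started from $z$.

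The output error at time $T$ is thus a holomorphic function of $z$ bounded by $\kappa2^{-m}/(8\gamma)$. By Cauchy's estimate along complex lines, its derivative at $x(0)$ has norm at most

$$\frac{\kappa2^{-m}}{8\gamma\rho}=\frac{50}{8}\,2^{S-m}\le\epsilon .\qquad∎$$

## S3 Proofs of Theorem 3 and Corollary 2

**Theorem 3(a).** Reflecting coordinates, assume $0\le x_i\le A_i\le1$. Then

$$J_i=x_i/\tau_i+f_i(A_i-x_i)=\dot x_i+2x_i/\tau_i .$$

Hence $|\dot x_i|\le J_i\le|\dot x_i|+2/\tau$, which gives the first pair of inequalities. Integrating the identity gives $\int_0^TJ_i\,dt\le1+2T/\tau$. Summing over $i$ gives the remaining one.

**Theorem 3(b).** On one input interval, let $c\le W$ be the minimum of $f_i$ over $\mathcal B$. The box has diameter at most $1$, so $c\le f_i\le e^\gamma c$. The quantity $y=A_i-x_i$ satisfies $\dot y\le1/\tau-cy$. At time $s$ after the start of the interval, $y\le e^{-cs}+1/(c\tau)$, and so

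$$J_i\le1/\tau+e^\gamma\big(\min(W,1/s)+1/\tau\big).$$

This bound does not depend on $i$. It remains to use $\int_0^T\min(W,1/s)\,ds\le1+\log(1+WT)$ on each of the $K$ intervals.

**Theorem 3(c).** A tangent vector obeys

$$\dot v_i=-g_iv_i+\sum_jf_{ij}\,\langle\nabla\log f_{ij},v\rangle\,(A_{ij}-x_i).$$

Thus $|v_i(t)|\le|v_i(0)|+\int_0^t\gamma J_i\|v\|\,ds$, and Gronwall's inequality applies. ∎

**Corollary 2.** Let $L$ be the bound in Corollary 1. Both $L$ and the number of panels are polynomial in the stated quantities, because $G$ is at most $1/\tau$ plus the sum of the conductances. We check that polynomially many digits suffice.

The proof of Eq. S4 tolerates an error of $2\kappa2^{-L}\bar f_{ij}$ in each signal. Since $208\kappa^2+\kappa/50\le\kappa/8$, it also tolerates an error of $\kappa2^{-L}/(50\gamma)$ in each sample of $x^r$ and in each anchor. Rounded anchors are projected onto $\mathcal B$.

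The gates are sums of positive terms, so floating-point arithmetic with binary exponents evaluates them to the required relative accuracy in polynomial time. The curve $x^r$ is $O(G)$-Lipschitz in $t$, and the left side of Eq. 4 is $O(G)$-Lipschitz in $h$. So the sample times can be rounded, and $h$ can be found by bisection on a fixed dyadic grid, with polynomially many digits.

It remains to solve Eq. 5. On a panel it reads $\dot y=-g(t)y+c(t)$, with polynomials satisfying $\bar g/2\le g\le2\bar g$ and $|c|\le g$. For $s_0\le t$ in the panel,

$$y(t)=e^{-\int_{s_0}^tg}\,y(s_0)+\int_{s_0}^te^{-\int_s^tg}\,c(s)\,ds .$$

To reach accuracy $O(e^{-B})$, let $s_0$ be the later of the left end of the panel and $t-2B/\bar g$. In the second case drop the first term, which is at most $e^{-B}$. All exponents now lie in $[-4B,0]$. The exponential can therefore be replaced by a Taylor polynomial of degree $O(B)$, leaving the integral of a polynomial. Errors are not amplified from one panel to the next, so a polynomial value of $B$ suffices. ∎

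## S4 Proof of Proposition 1

Put $\beta=10\log W$. The exact solution satisfies $\dot x\le We^{-\beta x}$. Hence $e^{\beta x}\le1+\beta W\le W^2$, and $x(T)\le1/5$.

With at most $W/80$ equal steps, the step size satisfies $hW\ge40$. The first fused step gives

$$\frac{hW/2}{1+h+hW/2}\ge\frac1{1.1}>0.9 .$$

Each later step maps $x\in[0,1]$ to $(x+hf)/(1+h+hf)\ge x/(1+h)$. The output is therefore at least $0.9e^{-1/2}>1/5+1/3$.

For Algorithm 1, apply Corollary 1 with $\gamma=2\beta$. ∎

## S5 Proof of Theorem 4

### The clock

Take two neurons with states $\frac12+\chi_1$ and $\frac12+\chi_2$, and gates

$$2\sigma(\alpha\chi_1-4\omega\chi_2),\qquad 2\sigma(\alpha\chi_2+4\omega\chi_1),\qquad\omega=2\pi/10 .$$

The point $\chi=0$ is an equilibrium, with linearization

$$\dot\chi_1=(\alpha/4-2)\chi_1-\omega\chi_2,\qquad\dot\chi_2=(\alpha/4-2)\chi_2+\omega\chi_1 .$$

We use the Hopf bifurcation theorem (see Crandall and Rabinowitz 1977) in the following form. Suppose the eigenvalues of an equilibrium of an analytic planar family cross $\pm\mathrm i\omega\ne0$ transversally at $\alpha_0$. Then for small $\rho>0$ there are parameters $\alpha_\rho\to\alpha_0$ with periodic solutions $\chi^\rho$. Their periods tend to $2\pi/\omega$, and $\chi^\rho/\rho$ converges uniformly over one period to a prescribed nonzero solution of the linearization.

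Here $\alpha_0=8$, and we prescribe $(\cos\omega t,\sin\omega t)$. We start the clock on one of these orbits, so its stability is irrelevant.

Let $\Theta$ be the period, $\Delta=\Theta/100$ and $\vartheta=2\pi/100$. For an integer $\nu$, define a slot and an enlarged slot:

$$Z_\nu=[\nu\Delta,(\nu+1)\Delta],\qquad Z_\nu^+=[(\nu-2)\Delta,(\nu+3)\Delta).$$

Let $e_\nu$ be the unit vector at angle $(\nu+\frac12)\vartheta$, and set

$$c_\nu(\chi)=\frac{\langle\chi/\rho,e_\nu\rangle-1}{1-\cos2\vartheta}-0.01 .$$

For exact circular motion of period $\Theta$, the fraction is never positive, is at least $-0.07$ on $Z_\nu$, and is at most $-1.5$ outside $Z_\nu^++\Theta\mathbb Z$. Fix a sufficiently small absolute constant $\rho$. Then $9\le\Theta\le11$, and along the orbit

$$c_\nu\le0\ \text{ always},\qquad c_\nu\ge-0.1\ \text{ on }Z_\nu,\qquad c_\nu\le-1\ \text{ outside }Z_\nu^++\Theta\mathbb Z.\tag{S5}$$

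### The network

Let $H=(2qL)^{C'}$ for a large absolute integer $C'$, and let $n=\lceil200\log((L+1)H)\rceil$. A *word* is a map $[n]\to[20]$, identified with its graph.

By Hoeffding's inequality, a random word agrees with a given word in more than $n/10$ places with probability at most $e^{-n/200}$. A greedy choice therefore yields $(L+1)H$ words with pairwise intersections of size at most $n/10$. Split them into disjoint lists $\mathcal C_0,\dots,\mathcal C_L$ of size $H$. Fix $s_0\in\mathcal C_0$, and choose $s_k\in\mathcal C_k$ uniformly and independently for $1\le k\le L$.

Besides the clock, the network has $100P$ groups of neurons, each indexed by $[n]\times[20]$. *Stage* $k\in\{0,\dots,L\}$ uses group $k\bmod100P$ and slot $\nu(k)=\lceil k/P\rceil-1$. We regard each word of $\mathcal C_k$ as a set of $n$ neurons in that group, and write $m_s(x)$ for the mean of $x$ over the word $s$. Initially the neurons of $s_0$ equal $1$, and all other neurons in the groups equal $0$.

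Put

$$\eta=0.01,\qquad W=100P,\qquad\beta=4\log\frac{LH(W+1)}{\eta},\qquad T=\frac{L\Delta}P .$$

For $k\ge1$, $s\in\mathcal C_{k-1}$ and a neuron $i$ in the group of stage $k$, define

$$\psi_{k,s}(x)=\sigma\Big(\beta\big(m_s(x)+c_{\nu(k)}(\chi)-\tfrac12\big)\Big),$$

$$w_{i,k,s}=\eta+\frac{\eta}{\sqrt n}\,\xi_{i,k,s}+W\,\mathbf 1[s=s_{k-1},\ i\in s_k],$$

where the $\xi_{i,k,s}$ are independent standard Gaussians. The gate of neuron $i$ is

$$f_i=\eta+\sum_k\ \sum_{s\in\mathcal C_{k-1}}w_{i,k,s}\,\psi_{k,s},$$

with $k\ge1$ ranging over the stages that use its group.

Let $E$ be the event that all $|\xi_{i,k,s}|<\sqrt n$. Its complement has probability at most $40nLHe^{-n/2}\le0.01$. The random network of the theorem is this one conditioned on $E$.

On $E$, the part $\eta+\eta\xi/\sqrt n$ of each weight lies in $(0,2\eta)$. Since $\eta=2\eta\sigma(0)$, the gates have the form of Eq. 3. Moreover $N=2+2000nP=O(P\lambda)$, $\gamma=O(\beta)=O(\lambda)$ and $T\le L/P$, and each gate has at most $LH+1$ terms.

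### The trajectory

Stage $k$ *owns* its group during the half-open interval $O_k$ of length $\Theta$ that starts at $(\nu(k)-2)\Delta$. Stages that share a group have disjoint intervals. While stage $k$ owns a group, $s_k$ is its *current word*. A group with no owner has no current word.

**Lemma 4.** *On $E$, at every time in $[0,T]$, each neuron of a group that is outside the current word is below $0.1$, and every gate in the groups is at most $W+4\eta$. At time $k\Delta/P$, every neuron of $s_k$ is at least $0.9$.*

*Proof.* The first assertion holds at time $0$. Suppose it holds on $[0,t^*)$, and consider a time $t$ in this interval.

Call $\psi_{k,s}$ *off* if it is at most $e^{-\beta/4}$. By Eq. S5, it is off unless $t\in Z^+_{\nu(k)}+\Theta\mathbb Z$. It is also off unless $s$ is the current word of its group, since otherwise $m_s\le0.1+0.1$. The lists are disjoint, so being current means $s=s_{k-1}$ and $t\in O_{k-1}$.

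Since $\nu(k-1)\in\{\nu(k)-1,\nu(k)\}$, the interval $O_{k-1}$ contains $Z^+_{\nu(k)}$. It has length $\Theta$, so it meets no other translate. Hence the only feature of stage $k$ that can fail to be off is $\psi_{k,s_{k-1}}$, and only during $Z^+_{\nu(k)}$. These enlarged slots are disjoint for stages that share a group.

By the choice of $\beta$, the features that are off contribute at most $\eta$ to any gate. It follows that $f_i\le W+4\eta$. It also follows that $f_i\le4\eta$ unless $i\in s_k$ and $t\in Z^+_{\nu(k)}$ for some $k$.

Now let $i$ be outside the current word at time $t^*$. Any enlarged slot that has begun and belongs to a stage with $i\in s_k$ ended at least $\Theta-5\Delta>8$ time units earlier. This includes stage $0$, whose enlarged slot contains time $0$. Since the last such slot, $\dot x_i\le-x_i+4\eta$. If there was none, this inequality has held since time $0$, when $x_i=0$. In both cases

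$$x_i(t^*)\le e^{-8}+4\eta<0.05 .$$

The state is continuous and ownership is right-continuous, so the assertion extends beyond $t^*$. It therefore holds on $[0,T]$, together with the bound on the gates.

We prove the last assertion by induction on $k$. It holds for $k=0$. The interval $[(k-1)\Delta/P,\,k\Delta/P]$ lies in $Z_{\nu(k)}$. Since $\dot x_i\ge-x_i$, the neurons of $s_{k-1}$ stay above $0.9e^{-0.11}>0.8$ on it. By Eq. S5, $\psi_{k,s_{k-1}}\ge1/2$ there, so each $i\in s_k$ has $f_i\ge50P$. Then $y=1-x_i$ satisfies $\dot y\le1-50Py$, and at the end of the interval $y\le e^{-4.5}+0.02<0.1$. ∎

Lemma 4 gives $J_i\le g_i\le W+2$ for every neuron in the groups, and the clock satisfies the same bound. Hence $G\le102P$ and $\ell\le Q\le(W+2)T\le12L$.

At time $T$, stage $L$ owns its group. Thresholding at $1/2$ therefore recovers $s_L$ from any estimate of $x(T)$ with error at most $1/3$.

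### One word per round

We first drop the conditioning on $E$. Fix the solver's randomness, and let it act arbitrarily within its budget on answers that cannot occur under $E$. We give it more information than it asked for. At each query point $x$, it receives every partial sum $\langle w_{i,k},\psi_k(x)\rangle$ separately, where $w_{i,k}$ and $\psi_k(x)$ are vectors indexed by $\mathcal C_{k-1}$. The vectors $\psi_k(x)$ are known to the solver.

For each $k$, apply Gram–Schmidt to the vectors $\psi_k(x)$ in the order queried, discarding dependent ones. After the known mean $\eta$ is subtracted, the answers are equivalent to the numbers

$$\frac{\eta}{\sqrt n}\,\langle v,\xi_{i,k}\rangle+W\,v(s_{k-1})\,\mathbf 1[i\in s_k].\tag{S6}$$

Here $v$ runs through orthonormal vectors, each determined by earlier rounds. Given the words and the earlier answers, each new $v$ is fixed and is orthogonal to all directions in which $\xi_{i,k}$ has been observed. So the projections $\langle v,\xi_{i,k}\rangle$ are fresh independent standard Gaussians.

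Let $\mathbb P$ be the joint law of the words and the answers in rounds $1,\dots,L-1$. Define $\mathbb P'$ in the same way, except that in round $r$ the second term of Eq. S6 is omitted whenever $k>r$.

Under $\mathbb P'$, the answers of the first $r$ rounds are functions of $s_0,\dots,s_r$ and of independent noise. This has two consequences.

First, the output is independent of $s_L$, so it identifies $s_L$ with probability at most $1/H$.

Second, a direction $v$ used in round $r$ for a stage $k>r$ is independent of the uniform word $s_{k-1}$. Hence $\mathbb E'[v(s_{k-1})^2]=1/H$.

There are at most $qL^2$ directions in total. For each one, the omission shifts at most $n$ Gaussians of variance $\eta^2/n$ by $Wv(s_{k-1})$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le qL^2\cdot\frac{n^2W^2}{2\eta^2H}\le\frac{10^8\,qL^4n^2}{2H}.$$

Since $n=O(\log(LH))$, a large absolute $C'$ makes this at most $1/200$ and also ensures $H\ge100$. By Pinsker's inequality, the two laws are within $0.05$ in total variation. Under $\mathbb P$, the solver therefore identifies $s_L$ with probability at most $0.06$.

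Conditioned on $E$, this probability is at most $0.06/0.99<1/10$. On $E$, an estimate of $x(T)$ within $1/3$ identifies $s_L$. Averaging over the solver's randomness completes the proof. ∎
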